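# A Quantile Law for Minimum-Volume Unmixing of Noise-Free Exchangeable Mixtures, With Minimax Bounds for Dirichlet Abundances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Craig's criterion estimates $N$ endmembers by the vertices of a minimum-volume enclosing simplex (MVES) of $L$ pixels. Its identifiability theorems need pixels lying exactly on the facets of the true simplex, so they do not cover the Dirichlet data on which it is usually tested. We bound its error without such pixels, for noise-free data and all $N$ above a constant. If the abundance vectors are i.i.d., exchangeable and satisfy a contrast condition, then with high probability the mean angular error lies between $Q(N/16L)/3$ and $CNQ(CN\log N/L)$, where $Q$ is the quantile function of one abundance. For symmetric Dirichlet abundances with parameter $1/N\le\alpha\le\alpha_0<2$, the error is at most $(C\ell N/L)^{1/\alpha}$, where $\ell=1$ if $\alpha\ge(\log N)^2/N$ and $\ell=\log N$ otherwise. No estimator can guarantee an error below $(cN/L)^{1/\alpha}$. For the purity-limited Dirichlet data of Chan, Chi, Huang and Ma, at any fixed purity level above $0.1$ and with $L\ge CN\log N$, the error is at most $(CN\log N/L)^N$, and at most $L^2$ linear programs attain this bound.**

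***Index Terms*—Dirichlet distribution, hyperspectral unmixing, linear programming, minimax estimation, minimum-volume enclosing simplex.**

## I. Introduction

Under the linear mixing model, the pixels of a hyperspectral image lie in a simplex whose vertices are the spectra of the materials in the scene. Craig [2] proposed to estimate it by the smallest simplex containing the pixels. Chan, Chi, Huang and Ma [1] turned this criterion into the MVES algorithm and proved that the criterion is exact when every material has a pure pixel. In their experiments it was almost exact on Dirichlet data from which all nearly pure pixels had been removed. They conjectured that pixels within some tolerance of purity make accurate identification likely.

Later work proved exact identification under a uniform purity condition [3] and under the closely related sufficiently scattered condition [4], which has been tested numerically on sparse random data [5]. Both conditions require abundances that are exactly zero, so Dirichlet data violate them with probability one. The robustness theorem of [6] covers data close to a sufficiently scattered set, but it does not say how many pixels bring a scene that close.

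Finite-sample results concentrate on the uniform distribution, for which MVES is the maximum-likelihood estimator. There, $O(\epsilon^{-1}N^2\log(N/\epsilon))$ pixels give total-variation error $\epsilon$ [7]; see [8] for lower bounds and [9] for scalable surrogates. Moment methods handle other Dirichlet laws at rate $L^{-1/2}$ [10]. In fixed-dimensional regression, one-sided errors with density of order $x^{\alpha-1}$ near zero lead to the rate $L^{-1/\alpha}$ [11]. To our knowledge, the joint dependence of the MVES error on $N$, $L$ and the abundance distribution has not been determined.

In this paper, we show that for exchangeable scenes the error is governed by the smallest abundances of each material, and that no pixel needs to be close to pure. There are three main results.

1) *A quantile law.* Suppose each material has abundance at most $t$ in $CN\log N$ independent pixels whose other abundances are exchangeable and have some contrast. Then the mean angular error of MVES is $O(Nt)$, whatever the remaining pixels are (Theorem 1). Conversely, on every data set, about half of the materials have an error at least their $(N/4)$th smallest abundance (Theorem 2).

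2) *Minimax optimality.* For symmetric Dirichlet abundances with $(\log N)^2/N\le\alpha\le\alpha_0<2$, MVES reaches a small mean angular error $\epsilon$ with $O(N\epsilon^{-\alpha})$ pixels, and no estimator needs fewer by more than a constant factor (Theorems 3 and 4). For $1/N\le\alpha<(\log N)^2/N$ the gap is at most a factor $O(\log N)$. MVES does this without knowing $\alpha$.

3) *The simulation model of* [1]. At every fixed purity level above $0.1$, the error is exponentially small in $N$ once $L\ge CN\log N$. A polynomial number of linear programs (LPs) attains the same bound (Theorem 5 and Corollary 2).

All results are for noise-free data. Except for Theorem 2, they require $N$ to exceed a constant that we do not compute. Our error measures are angles, as in [1], rather than total variation.

Several tools are borrowed. Hadamard's inequality is used as in [4]. The sampling argument is modeled on embeddings of subspaces of $L_1$ [12], and Lemma 1 is related to the permutation estimates of [13]. We use Klee's centroid theorem [14]. Building LPs from sums of two data vectors is an idea from dictionary learning [15].

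Section II states the problem, and Section III develops the probabilistic tools. Section IV proves the quantile law, Section V treats Dirichlet abundances, and Section VI presents the LP algorithm. Section VII concludes. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1,\ \mathbf e_i,\ \mathbf I$ | All-one vector, $i$th unit vector, identity matrix |
| $\succeq$ | Componentwise inequality |
| $\lVert\cdot\rVert$ | Euclidean norm or spectral norm |
| $\mathbf s_{-i}$ | The vector $\mathbf s$ without its $i$th entry |
| $\bar w$ | Average of the entries of $\mathbf w$ |
| $x_+,\ x_-$ | $\max(x,0)$ and $\max(-x,0)$ |
| $d$ | $N-1$ |

## II. Problem Statement and Assumptions

We observe $\mathbf x[n]=\mathbf A\mathbf s[n]$ for $n=1,\dots,L$. The columns of $\mathbf A\in\mathbb R^{M\times N}$ are the endmembers. Throughout, we assume the following.

A1) $\mathbf s[n]\succeq\mathbf 0$ and $\mathbf 1^T\mathbf s[n]=1$ for all $n$.

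A2) $\mathbf A$ has full column rank, and the $\mathbf s[n]$ span $\mathbb R^N$.

Write an estimate as $\hat{\mathbf A}=\mathbf A\mathbf B$ and put $\mathbf H=\mathbf B^{-1}$, so that the estimated abundances are $\mathbf H\mathbf s[n]$. The MVES problem of [1] is then

$$\max_{\mathbf H}\ |\det\mathbf H|\quad\text{s.t.}\quad \mathbf H\mathbf s[n]\succeq\mathbf 0\ \ \forall n,\qquad \mathbf 1^T\mathbf H=\mathbf 1^T. \tag{1}$$

Since $\mathbf I$ is feasible, every solution has $|\det\mathbf H|\ge1$.

Let $\mathbf y_i^T$ be the rows of $\mathbf H$ and $\mathbf b_i$ the columns of $\mathbf B$. The angle $\phi_i=\angle(\mathbf y_i,\mathbf e_i)$ measures the leakage of other materials into the $i$th abundance map. The angle $\psi_i=\angle(\mathbf b_i,\mathbf e_i)$ measures the error of the $i$th endmember. Define

$$\Phi=\frac1N\sum_i\phi_i,\qquad \Phi_{\max}=\max_i\phi_i,\qquad \Psi=\Big(\frac1N\sum_i\psi_i^2\Big)^{1/2},$$

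each minimized over the labelings of the estimated endmembers. The quantity $\Psi$ agrees with the rms spectral angle of [1] up to a factor $\frac\pi2\operatorname{cond}(\mathbf A)$.

Fix $0<\beta<\frac12$, $0\le\mu<\frac12$ and $\nu>2$, and let $m=\lfloor\beta d\rfloor$. A nonzero $\mathbf w\in\mathbb R_+^d$ has *contrast* $(\beta,\mu,\nu)$ if its $m$ smallest entries average at most $\mu\bar w$ and its $m$ largest entries average at least $\nu\bar w$. It has *flatness* $q\ge1$ if $\|\mathbf w\|^2\ge q\|\mathbf w\|_\infty^2$. Flatness $1$ always holds. A random vector is *exchangeable* if permuting its entries preserves its law. Our main assumption is the following.

A3) (Near-facet condition) For each $i$, the data contain $K$ pixels with $s_i[n]\le t$ whose subvectors $\mathbf s_{-i}[n]$ are i.i.d. and exchangeable, and almost surely have contrast $(\beta,\mu,\nu)$ and flatness $q$.

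One pixel may serve several values of $i$, and the remaining pixels are arbitrary. A3) allows all abundances to be positive and $O(1/N)$. We write $\eta=Nt$.

*Remark 1:* Suppose the $\mathbf s[n]$ are i.i.d. and exchangeable, and

$$\Pr\{s_1\le t,\ \mathbf s_{-1}\text{ has contrast }(\beta,\mu,\nu)\text{ and flatness }q\}\ge 2K/L. \tag{2}$$

In an infinite i.i.d. sequence, the first $K$ pixels in the corresponding event for material $i$ have the properties in A3). By Chernoff's bound, they are among the first $L$ pixels for every $i$, except with probability $Ne^{-K/4}$.

The positive constants $C,c,N_0$ depend only on $\beta,\mu,\nu$ and on any other parameter declared fixed. They may change from line to line. Except in Theorem 2, we assume $N\ge N_0$. "With high probability" means with probability at least $1-1/N$.

## III. Some Basic Properties of Exchangeable Abundances

In this section, $\mathbf w\in\mathbb R^d_+$ is exchangeable and almost surely has contrast $(\beta,\mu,\nu)$ and flatness $q$. Put

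$$\boldsymbol\xi=\mathbf w/\|\mathbf w\|,\qquad \|\mathbf z\|_\xi=\mathbb E|\mathbf z^T\boldsymbol\xi|.$$

Contrast gives $\|\mathbf w-\bar w\mathbf 1\|^2\ge m\bar w^2/4\ge\beta d\bar w^2/8$. Hence

$$\|\boldsymbol\xi-\bar\xi\mathbf 1\|^2\ge\beta/9,\qquad \|\boldsymbol\xi\|_\infty\le q^{-1/2}. \tag{3}$$

### A. From the Sample to the Distribution

*Lemma 1. (Norm Comparison):* For all $\mathbf z,\mathbf g\in\mathbb R^d$,

$$\mathbf z^T\mathbf g\le Cd\,\|\mathbf z\|_\xi\,\max\big\{\|\mathbf g\|_\infty/\sqrt q,\ \|\mathbf g\|/\sqrt d\big\}. \tag{4}$$

*Proof:* Scale $\mathbf g$ so that the maximum is $1$. Then $|\bar g|\le1$. Also

$$|\mathbf 1^T\mathbf z|\,\mathbb E\xi_1\le\|\mathbf z\|_\xi,\qquad \mathbb E\xi_1\ge1/d, \tag{5}$$

which handles the component $\bar g\mathbf 1$. So assume $\mathbf 1^T\mathbf g=0$, $\|\mathbf g\|_\infty\le2\sqrt q$ and $\|\mathbf g\|\le\sqrt d$. By the rearrangement inequality and exchangeability, we may also take $\mathbf z$ and $\mathbf g$ nonincreasing.

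Let $\mathbf v=\mathbb E[\boldsymbol\xi\arctan(\mathbf g^T\boldsymbol\xi)]$. Fix $i<j$ and put $R=\sum_{l\ne i,j}g_l\xi_l$. Swapping $\xi_i$ with $\xi_j$ and applying the mean value theorem gives

$$v_i-v_j\ge\frac{g_i-g_j}{2}\ \mathbb E\,\frac{(\xi_i-\xi_j)^2}{1+(4+|R|)^2}.$$

Condition on $\xi_i$, $\xi_j$ and the multiset of the other entries. Those entries are then in uniformly random order, so $R$ has mean of modulus at most $4$ and variance at most $d/(d-3)\le2$. The denominator therefore has conditional mean at most $69$. By (3), $\mathbb E(\xi_i-\xi_j)^2\ge2\beta/(9d)$. Jensen's inequality now gives $v_i-v_j\ge c(g_i-g_j)/d$, and so

$$\mathbf z^T\mathbf g=\frac1d\sum_{i<j}(z_i-z_j)(g_i-g_j)\le Cd\ \mathbf z^T(\mathbf v-\bar v\mathbf 1).$$

Finally, $|\arctan|\le\pi/2$ and (5) give $\mathbf z^T(\mathbf v-\bar v\mathbf 1)\le\pi\|\mathbf z\|_\xi$. ■

*Lemma 2. (Sampling):* Let $0<\epsilon\le\frac12$, and let $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(K)}$ be independent copies of $\boldsymbol\xi$, with $K\ge C\epsilon^{-2}d(1+q^{-1}\log d)$. With probability at least $1-d^{-4}$, every $\mathbf z$ with $\mathbf z^T\boldsymbol\xi^{(k)}\ge0$ for all $k$ satisfies

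$$\mathbb E(\mathbf z^T\boldsymbol\xi)_-\le\epsilon\,\mathbb E\,\mathbf z^T\boldsymbol\xi. \tag{6}$$

*Proof:* Decreasing $q$ if necessary, assume $q\le\log d$. Let

$$Y=\sup_{\|\mathbf z\|_\xi\le1}\Big[\mathbb E(\mathbf z^T\boldsymbol\xi)_--\frac1K\sum_k(\mathbf z^T\boldsymbol\xi^{(k)})_-\Big].$$

Let $\mathbf g=\sum_k\pm\boldsymbol\xi^{(k)}$, with independent random signs. Then $\mathbb E\|\mathbf g\|\le\sqrt K$. Each entry of $\mathbf g$ has variance $K/d$, so Bernstein's inequality gives

$$\mathbb E\|\mathbf g\|_\infty\le C\big(\sqrt{K\log d/d}+q^{-1/2}\log d\big).$$

Symmetrization and contraction [16, Ch. 11], followed by (4), yield

$$\mathbb EY\le\frac2K\,\mathbb E\sup_{\|\mathbf z\|_\xi\le1}\mathbf z^T\mathbf g\le C\Big(\sqrt{\frac dK}+\sqrt{\frac{d\log d}{qK}}+\frac{d\log d}{qK}\Big).$$

Applying (4) to $\pm\boldsymbol\xi$ shows that $|\mathbf z^T\boldsymbol\xi|\le Cd/q$ when $\|\mathbf z\|_\xi\le1$. The variances are then also at most $Cd/q$. By Bousquet's inequality [16, Ch. 12], $Y$ obeys the same bound as $\mathbb EY$, with a larger $C$, with probability at least $1-d^{-4}$. Thus $Y\le\epsilon/2$.

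For $\mathbf z$ as in the statement, this gives $\mathbb E(\mathbf z^T\boldsymbol\xi)_-\le\frac\epsilon2\|\mathbf z\|_\xi$. Since $\|\mathbf z\|_\xi=\mathbb E\,\mathbf z^T\boldsymbol\xi+2\mathbb E(\mathbf z^T\boldsymbol\xi)_-$, (6) follows. ■

### B. Almost Nonnegative Linear Forms

*Lemma 3. (Structure):* For every $\delta>0$ there are $\epsilon>0$ and $d_0$, depending only on $\delta,\beta,\mu,\nu$, with the following property. Let $d\ge d_0$, let $\mathbf z$ satisfy (6), and put $u=\mathbf 1^T\mathbf z$. Then $u\ge0$ and $\mathbf z=\mathbf z^+-\mathbf z^-+\mathbf z^0$, where the three parts have disjoint supports, $\mathbf z^\pm\succeq\mathbf 0$, and

$$\mathbf 1^T\mathbf z^+\le\Big(\frac1{1-\mu}+\delta\Big)u,\qquad \mathbf 1^T\mathbf z^-\le\Big(\frac1{\nu-1}+\delta\Big)u,\qquad\|\mathbf z^0\|\le\delta u. \tag{7}$$

*Proof:* Since $\mathbb E\,\mathbf z^T\boldsymbol\xi=u\,\mathbb E\xi_1$, (6) gives $u\ge0$. Let $T$ be the set of positions of the $m$ smallest entries of $\boldsymbol\xi$, with ties broken at random. It is a uniformly random $m$-set. Put $\theta=m/d$ and $X=\sum_{l\in T}z_l-\theta u$.

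By exchangeability, $\mathbb E[\boldsymbol\xi\mid T]$ is constant on $T$ and constant off $T$. Its value on $T$ is $\lambda\mathbb E\xi_1$ for some $\lambda\le\mu$, so

$$\mathbf z^T\mathbb E[\boldsymbol\xi\mid T]=\Big(u+\frac{\lambda-1}{1-\theta}X\Big)\mathbb E\xi_1 .$$

The same identity holds for the $m$ largest entries, with some $\lambda\ge\nu$. Jensen's inequality and (6) give

$$\mathbb E\Big(u-\frac{1-\mu}{1-\theta}X\Big)_-\le\epsilon u,\qquad \mathbb E\Big(u+\frac{\nu-1}{1-\theta}X\Big)_-\le\epsilon u. \tag{8}$$

These inequalities no longer involve the law of $\boldsymbol\xi$.

Suppose the lemma fails along a sequence with $d\to\infty$ and $\epsilon\to0$. Normalize $\|\mathbf z\|=1$ and order the entries by decreasing modulus. We have $u<1/\delta$, since otherwise $\mathbf z^0=\mathbf z$ would do. Pass to a subsequence along which $u\to u_*$ and $z_l\to\zeta_l$ for each $l$.

Following Hájek [17], couple $T$ with a set $T'$ that contains each index independently with probability $\theta$, in such a way that the two sets are nested. Replacing $T$ by $T'$ in $X=\sum_{l\in T}(z_l-u/d)$ causes a mean square error of at most $\mathbb E|T\triangle T'|/d\to0$. Since $|z_l|\le l^{-1/2}$ and $u/\sqrt d\to0$, Lindeberg's theorem shows that $X$ converges in law to

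$$X_*=\sum_l\zeta_l(\chi_l-\beta)+W.$$

Here the $\chi_l$ are Bernoulli$(\beta)$, $W$ is centered Gaussian with variance $\beta(1-\beta)(1-\sum_l\zeta_l^2)$, and all are independent. By (8) and Fatou's lemma,

$$-\frac{u_*}{\nu-1}\le\frac{X_*}{1-\beta}\le\frac{u_*}{1-\mu}\quad\text{almost surely}.$$

Boundedness forces $W=0$. Hence $\sum_l\zeta_l^2=1$, and therefore $u_*>0$.

Given $\chi_l=1$ on a finite set $F$, the mean of $X_*/(1-\beta)$ is $\sum_{l\in F}\zeta_l$. It follows that

$$\sum_l(\zeta_l)_+\le\frac{u_*}{1-\mu},\qquad\sum_l(\zeta_l)_-\le\frac{u_*}{\nu-1}.$$

Choose $r$ with $\sum_{l>r}\zeta_l^2<\delta^2u_*^2$. Let $\mathbf z^\pm$ be the positive and negative parts of the first $r$ entries of $\mathbf z$, and let $\mathbf z^0$ be the rest. Then (7) holds far enough along the sequence, a contradiction. ■

## IV. Accuracy of the Minimum-Volume Enclosing Simplex

### A. Upper Bound

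Assume A3) with $K\ge CN(1+q^{-1}\log N)$. Let $\mathcal K_i$ be the cone of vectors $\mathbf z\in\mathbb R^d$ such that $\mathbf z^T\mathbf s_{-i}[n]\ge0$ for the $K$ pixels assigned to material $i$.

Because $\mu<\frac12$ and $\nu>2$, we can fix $\delta,\gamma>0$ with

$$\frac1{1-\mu}+\delta\le2-\gamma,\qquad\Big(\frac1{\nu-1}+\delta\Big)^2+\delta^2\le1-\gamma.$$

By Lemmas 2 and 3, there is an event $\mathcal E$ of probability at least $1-Nd^{-4}$ on which (6) and (7) hold on every $\mathcal K_i$. On $\mathcal E$, each $\mathbf z\in\mathcal K_i$ with $u=\mathbf 1^T\mathbf z$ satisfies

$$\|\mathbf z\|^2\le(2-\gamma)\,u\max_lz_l+(1-\gamma)u^2,\qquad\|\mathbf z\|\le3u. \tag{9}$$

Let $\mathcal D=\{\mathbf y:\mathbf y^T\mathbf s[n]\ge0\ \forall n\}$, and suppose $t<1$. If $s_i\le t$, then $y_is_i\le(y_i)_+\frac{t}{1-t}\mathbf 1^T\mathbf s_{-i}$. Hence

$$\mathbf y_{-i}+\frac{t\,(y_i)_+}{1-t}\mathbf 1\in\mathcal K_i\qquad\text{for all }\mathbf y\in\mathcal D\text{ and all }i. \tag{10}$$

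*Lemma 4. (Row Inequality):* Suppose $\mathcal E$ holds and $\eta\le\frac12$. Let $\mathbf y\in\mathcal D$ be nonzero, and let its largest entry be $y_i$. Then $y_i>0$. Let $\mathbf z$ be the vector in (10), and put $p=y_i/(1-t)$, $u=\mathbf 1^T\mathbf z$ and $\kappa=u/(p+u)$. Then

$$\|\mathbf y\|\le e^{3\eta-\gamma\kappa/2}\,\mathbf 1^T\mathbf y,\qquad\Big\|\frac{\mathbf y}{p+u}-\mathbf e_i\Big\|\le4\kappa+\eta. \tag{11}$$

*Proof:* If $y_i\le0$, then $\mathbf y_{-i}\in\mathcal K_i$ has nonpositive sum. By (9) it vanishes, and then $\mathbf y=\mathbf 0$. So $y_i>0$.

The vector $\mathbf y'=\mathbf y+tp\mathbf 1$ has largest entry $p$, and its other entries form $\mathbf z$. By (9),

$$\|\mathbf y'\|^2\le p^2+(2-\gamma)pu+(1-\gamma)u^2=(p+u)^2(1-\gamma\kappa).$$

Thus $\|\mathbf y\|\le(p+u)(1-\gamma\kappa/2+\eta)$. Moreover,

$$(1-\eta)(p+u)\le\mathbf 1^T\mathbf y\le p+u. \tag{12}$$

Since $(1-\eta)^{-1}\le e^{2\eta}$, the first inequality follows. The second follows from $\|\mathbf z\|\le3u$ and $\|tp\mathbf 1\|\le\eta p$. ■

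We call $\mathbf e_i$ the *axis* of $\mathbf y$. By (11), the angle between $\mathbf y$ and its axis is at most $\pi(4\kappa+\eta)$.

*Theorem 1. (Accuracy of MVES):* Assume A1)–A3) with $K\ge CN(1+q^{-1}\log N)$. With probability at least $1-N^{-2}$, every solution of (1) satisfies

$$\Phi\le C\eta.$$

If $\eta\le1/(CN)$, it also satisfies $\Phi_{\max}\le C\eta$ and $\Psi\le C\eta$.

*Proof:* We may assume $\eta\le\frac12$, and we work on $\mathcal E$. Let $p_l,u_l,\kappa_l$ be the quantities of Lemma 4 for row $\mathbf y_l$. The row sums $\sigma_l=\mathbf 1^T\mathbf y_l$ are positive and add up to $N$.

Call a row good if it is within angle $\pi/12$ of its axis. Keep one good row for each axis that has any, and let $D$ be the number of other good rows. Apply the Gram–Schmidt process with the kept rows first. Each of those $D$ rows loses at least half its length, so

$$1\le|\det\mathbf H|\le2^{-D}\prod_l\|\mathbf y_l\|.$$

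Using (11) and taking logarithms, we obtain

$$D\log2+\frac\gamma2\sum_l\kappa_l+\sum_l(\sigma_l-1-\log\sigma_l)\le3N\eta. \tag{13}$$

All terms on the left are nonnegative. So the angles between the rows and their axes sum to at most $CN\eta$, and at most $CN\eta$ rows are not kept. Labeling the kept rows by their axes, and the others arbitrarily, gives $\Phi\le C\eta$.

Now let $N\eta$ be below a small constant. Then every row is kept, and we label row $i$ by its axis $\mathbf e_i$. Write

$$\mathbf H=\operatorname{diag}(p_i+u_i)\,(\mathbf I+\mathbf E).$$

By (11)–(13), $\|\mathbf E\|\le CN\eta$, and each of $\|\mathbf H\mathbf 1-\mathbf 1\|$, $\|\mathbf H-\mathbf I\|$ and $\|\mathbf B-\mathbf I\|$ is at most $C\sqrt{N\eta}$. Since $\mathbf B\mathbf 1-\mathbf 1=\mathbf B(\mathbf 1-\mathbf H\mathbf 1)$, the vector $\mathbf g=\mathbf B(\mathbf 1-\mathbf e_i)$ satisfies

$$\|\mathbf g_{-i}-\mathbf 1\|\le C\sqrt{N\eta}\le\tfrac16 .$$

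The centroid of the $i$th facet of the estimated simplex is $\mathbf g/(N-1)$. Klee's theorem [14] states that every facet centroid of an MVES lies in the convex hull of the data. Hence $g_i\ge0$. With $\mathbf z,p,u$ taken for row $i$,

$$0=\mathbf y_i^T\mathbf g=pg_i+\mathbf z^T\mathbf g_{-i}-tp(N-1)\ge u-\tfrac16\|\mathbf z\|-\eta p\ge\tfrac u2-\eta p.$$

So $\kappa_i\le2\eta$, and every row of $\mathbf E$ has norm at most $9\eta$. This bounds $\Phi_{\max}$.

Finally, $\mathbf b_j$ is a positive multiple of $(\mathbf I+\mathbf E)^{-1}\mathbf e_j$, and

$$\|(\mathbf I+\mathbf E)^{-1}-\mathbf I\|_F\le2\|\mathbf E\|_F\le18\eta\sqrt N.$$

This bounds $\Psi$. ■

*Remark 2:* Some balance between the materials is necessary. Let $N$ be even, and let the abundances be Dirichlet with parameter $1$ for half the materials and $2$ for the rest. The total abundance of the first half is Beta$(N/2,N)$. For $L\le e^{cN}$, with high probability it is at most $0.4$ in every pixel. By Klee's theorem the same holds at $\mathbf B\mathbf 1/N$, whereas the true centroid has value $0.5$. So under any labeling, $\|\mathbf b_j-\mathbf e_j\|_1\ge0.1$ for some $j$. Since $\mathbf 1^T\mathbf b_j=1$, this gives $\psi_j\ge c/\sqrt N$. Thus $\Psi$ stays above $c/N$ for exponentially many pixels.

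### B. Lower Bound

The next result is deterministic and holds for every $N\ge2$. Let $s_i^{(k)}$ be the $k$th smallest of $s_i[1],\dots,s_i[L]$.

*Theorem 2. (Error Floor):* Assume A1) and A2), and let $0\le k<L$ be an integer. For every solution of (1) and every labeling, $\phi_i\ge s_i^{(k+1)}$ for all but at most $2k+2$ indices $i$.

*Proof:* Call pixel $n$ a contact of row $i$ if $\mathbf y_i^T\mathbf s[n]=0$. Suppose each row in a set $I$ of size $2k+3$ has at most $k$ contacts.

The antisymmetric matrices $\mathbf W$ supported on $I\times I$ with $\mathbf W\mathbf 1=\mathbf 0$ form a space of dimension $(k+1)(2k+1)$, which exceeds $k(2k+3)$. So some nonzero such $\mathbf W$ has $(\mathbf W\mathbf H\mathbf s[n])_i=0$ for every $i\in I$ and every contact $n$ of row $i$. For small $\epsilon>0$, the matrix $(\mathbf I+\epsilon\mathbf W)\mathbf H$ is then feasible in (1). But the nonzero eigenvalues of $\mathbf W$ are imaginary and come in conjugate pairs, so $\det(\mathbf I+\epsilon\mathbf W)>1$. This contradicts optimality.

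Hence all but $2k+2$ rows have more than $k$ contacts. Each such row $i$ has a contact with $s_i[n]\ge s_i^{(k+1)}$. As $\mathbf s[n]$ is orthogonal to $\mathbf y_i$, we have $s_i[n]\le\|\mathbf s[n]\|\sin\phi_i\le\phi_i$. ■

*Corollary 1. (Quantile Law):* Let the $\mathbf s[n]$ be i.i.d. and exchangeable. Let $Q(v)=\inf\{t:\Pr(s_1\le t)\ge v\}$, with $Q(v)=1$ for $v>1$. Fix $p_0>0$. Suppose that, for each $t\le1/N$ with $\Pr(s_1\le t)>0$, the vector $\mathbf s_{-1}$ has contrast $(\beta,\mu,\nu)$ and flatness $q$ with conditional probability at least $p_0$ given $s_1\le t$. Then, with high probability, every MVES satisfies

$$\frac13\,Q\Big(\frac N{16L}\Big)\le\Phi\le CN\,Q\Big(\frac{CN(1+q^{-1}\log N)}{L}\Big). \tag{14}$$

*Proof:* Let $t$ be the quantile on the right. If $t>1/N$, the upper bound is trivial. Otherwise (2) holds, and Theorem 1 applies.

For the lower bound, the number of pixels with $s_i<Q(N/16L)$ is binomial with mean at most $N/16$. Except with probability $Ne^{-cN}$, it is at most $k=\lfloor N/4\rfloor$ for every $i$. Apply Theorem 2. ■

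## V. Dirichlet Abundances

Let the $\mathbf s[n]$ be i.i.d. symmetric Dirichlet with parameter $\alpha\le2$, and let $L\ge N$. Thus $\mathbf s=\mathbf G/\mathbf 1^T\mathbf G$, where the entries $G_l$ are independent with the Gamma density

$$f(x)=\frac{\alpha x^{\alpha-1}e^{-x}}{\Gamma(1+\alpha)}.$$

The vector $\mathbf w=\mathbf s_{-1}/(1-s_1)$ is independent of $s_1$.

### A. Error of MVES

*Lemma 5. (Dirichlet Contrast):* There are absolute constants $\beta,c>0$ such that the following hold uniformly in $1/N\le\alpha\le2$.

(a) $\Pr(s_1\le\eta/N)\ge c\eta^\alpha$ for $0<\eta\le1$.

(b) If $\alpha\ge(\log N)^2/N$, then $\mathbf w$ has contrast $(\beta,\frac14,3)$ and flatness $\log N$ with probability $1-o(1)$ as $N\to\infty$.

(c) If $\alpha<(\log N)^2/N$, then for any fixed $\mu>0$, $\mathbf w$ has contrast $(\beta,\mu,3)$ with probability $1-o(1)$.

*Proof:* Put $S=\sum_{l\ge2}G_l$, which is Gamma with shape $\alpha d\ge\frac12$. For $x\le1$ we have $\Pr(G_l\le x)\ge x^\alpha/6$.

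(a) The Paley–Zygmund inequality gives $\Pr(S\ge\alpha d/2)\ge1/12$. Independently, $G_1\le\eta\alpha/4$ with probability at least $c\eta^\alpha$, since $(\alpha/4)^\alpha$ is bounded below. The two events together imply $s_1\le\eta/N$.

(b) We have $\Pr(G_l\le\alpha/8)\ge2c$, $\Pr(G_l\ge9)\ge2c\alpha$, $\mathbb EG_l^2\ge\alpha$ and $\mathbb EG_l^4+\mathbb EG_l^8\le C\alpha$. Since $\alpha d\to\infty$, the inequalities of Chebyshev and Markov show that, with probability $1-o(1)$, the variables $G_2,\dots,G_N$ have the following properties:

- Their mean lies in $[\alpha/2,3\alpha/2]$.
- At least $cd$ of them are at most $\alpha/8$, and at least $c\alpha d$ of them are at least $9$.
- Their squares sum to at least $\alpha d/2$, and their maximum is at most $(\alpha d)^{1/6}$.

Take $\beta=\min(c,\frac14)$. The $m$ smallest then average at most $\alpha/8$. The $m$ largest average at least $9\min(1,\alpha)\ge9\alpha/2$. This gives the contrast. The flatness is at least $(\alpha d)^{2/3}/2\ge\log N$.

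(c) Here $\Pr(G_l>d^{-2})\le C\alpha\log d\to0$. With probability $1-o(1)$, fewer than $m$ entries exceed $d^{-2}$, and $S\ge d^{-1/2}$. The $m$ smallest then average $o(S/d)$, and the $m$ largest sum to $(1-o(1))S$. ■

*Theorem 3. (Dirichlet Rate):* Let $1/N\le\alpha\le2$. Put $\ell=1$ if $\alpha\ge(\log N)^2/N$, and $\ell=\log N$ otherwise. With absolute constants $C,N_0$ and with high probability, every MVES satisfies

$$\Phi\le\Big(\frac{C\ell N}{L}\Big)^{1/\alpha}. \tag{15}$$

If the right side is at most $1/N$, it also bounds $\Phi_{\max}$ and $\Psi$.

*Proof:* Take $\eta=(C'\ell N/L)^{1/\alpha}$ with $C'$ large. If $\eta>1$, there is nothing to prove. Otherwise Lemma 5 gives (2) with the $K$ required in Theorem 1. The constant $C_1\ge1$ of that theorem is absorbed because $C_1\le(C_1^2)^{1/\alpha}$. ■

### B. Minimax Lower Bound

*Theorem 4. (Minimax Bound):* Fix $\alpha_0<2$, and let $0<\alpha\le\alpha_0$ and $L\ge N$. For every estimator $\hat{\mathbf A}$, even one that knows $\alpha$, there is an $\mathbf A\in\mathbb R^{N\times N}$ with $\operatorname{cond}(\mathbf A)\le2$ such that

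$$\Pr\Big\{\Phi\ge\Big(\frac{cN}{L}\Big)^{1/\alpha}\Big\}\ge c.$$

The same statement holds for $\Psi$.

*Proof:* *Step 1: A prior.* Let $h=\lfloor N/4\rfloor$, $r=2h$ and $J=\{2h+1,\dots,4h\}$. Define $t_0<1$ by $t_0^\alpha=r/(16L)$, and put $\delta=c_0t_0$ for a small constant $c_0$. Let $\mathbf Z$ have independent rows $\mathbf z_1,\dots,\mathbf z_h\sim\mathcal N(\mathbf 0,\delta^2\mathbf I_r/r)$.

For $i\le h$, let rows $i$ and $i+h$ of $\mathbf F\in\mathbb R^{N\times N}$ equal $\mathbf z_i^T$ and $-\mathbf z_i^T$ on the columns $J$. Let all other entries vanish. Put $\mathbf A=\mathbf I-\mathbf F$. Then $\mathbf A^{-1}=\mathbf I+\mathbf F$ and $\mathbf 1^T\mathbf A=\mathbf 1^T$.

Give the estimator the vectors $\mathbf A\mathbf G[n]$, which determine the pixels by normalization. It then knows the subvectors $\mathbf G_J[n]$, and it sees $\mathbf z_i$ only through the $2L$ numbers

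$$G_i[n]-\mathbf z_i^T\mathbf G_J[n],\qquad G_{i+h}[n]+\mathbf z_i^T\mathbf G_J[n]. \tag{16}$$

*Step 2: Removing the singularity.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Reveal each of the $2L$ additive Gamma errors $G$ in (16), independently, with probability $1-\omega(G/t_0)^2$. This occurs with total probability at most $2t_0^\alpha\le\frac12$. The expected number revealed is at most $r/4$. So, with probability at least $\frac12$, at most $r/2$ are revealed.

An unrevealed error has density proportional to $f(x)\omega(x/t_0)^2$. This density is smooth on $\mathbb R$, and its Fisher information for location is

$$\mathcal I\le C\int_{t_0/2}^\infty f(x)(1+x^{-2})\,dx\le C\int_{t_0/2}^\infty x^{\alpha-3}\,dx\le Ct_0^{\alpha-2}.$$

The last step uses $\alpha\le\alpha_0<2$.

*Step 3: The Bayes risk.* Each revealed error discloses one linear form of $\mathbf z_i$. Condition on the $\mathbf G_J[n]$, on the revealed errors and their positions, and on the disclosed forms. If there are at most $r/2$ of them, the undisclosed component of $\mathbf z_i$ is still isotropic Gaussian, on a space of dimension $r'\ge r/2$.

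The van Trees inequality [18] bounds the Bayes mean square error below by $r'^2$ divided by the trace of the sum of the prior and sample information matrices. For any estimate $\hat{\mathbf z}_i$, the conditional mean square error is therefore at least

$$\frac{r^2/4}{r^2/\delta^2+2\mathcal I\sum_n\|\mathbf G_J[n]\|^2}.$$

The second term of the denominator is independent of which errors are revealed. Its mean is at most $CLrt_0^{\alpha-2}\le Cr^2/t_0^2$, which is at most $r^2/\delta^2$ for small $c_0$. By Jensen's inequality, $\mathbb E\|\hat{\mathbf z}_i-\mathbf z_i\|^2\ge\delta^2/16$.

Apply this to the projection of $\hat{\mathbf z}_i$ onto the ball of radius $2\delta$. Its error has fourth moment at most $C\delta^4$, so by Paley–Zygmund it exceeds $\delta/6$ with probability at least $c$. The event $\|\mathbf Z\|\le2\delta$ has probability $1-o(1)$, and on it the projection does not increase the error. Averaging over $i$, we find that for any estimates, with probability at least $c$,

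$$\|\mathbf Z\|\le2\delta\quad\text{and}\quad\sum_{i\le h}\|\hat{\mathbf z}_i-\mathbf z_i\|\ge cN\delta. \tag{17}$$

*Step 4: Returning to angles.* The $N$ open cones of half-angle $\pi/4$ around the $\mathbf e_i$ are disjoint. If the $i$th cone contains exactly one row $\mathbf f$ of $\hat{\mathbf A}^{-1}$, put $\hat{\mathbf z}_i=\mathbf f_J/f_i$. Otherwise put $\hat{\mathbf z}_i=\mathbf 0$.

Suppose $\|\mathbf Z\|\le2\delta$. Then $\|\mathbf A-\mathbf I\|\le3c_0$, so $\operatorname{cond}(\mathbf A)\le2$ and $\mathbf A$ distorts angles by at most a constant factor. Whenever $\phi_i$ is below a small constant $c_1$, the row labeled $i$ lies in the $i$th cone. If it is alone there, then $\|\hat{\mathbf z}_i-\mathbf z_i\|\le C\phi_i$.

At most $N\Phi/c_1$ indices have $\phi_i\ge c_1$, so at most that many cones are empty. Cones with several rows are no more numerous than empty cones. Each of these exceptional indices contributes an error of at most $2$. Hence the sum in (17) is at most $CN\Phi$.

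The same construction with the columns of $\hat{\mathbf A}$ estimates the columns of $\mathbf Z$, with $\|\hat{\mathbf Z}-\mathbf Z\|_F^2\le CN\Psi^2$. For this estimate the sum in (17) is at most $CN\Psi$.

In either case, the angular error is at least $c\delta\ge(c'N/L)^{1/\alpha}$ on the event (17). Averaging over the prior gives the required $\mathbf A$. ■

Thus, for $(\log N)^2/N\le\alpha\le\alpha_0$, MVES is minimax optimal up to a constant factor in the number of pixels. This cannot extend to $\alpha>2$. There, for fixed $N$, the lower bound in (14), which needs no contrast, has order $L^{-1/\alpha}$. That is slower than the $L^{-1/2}$ rate of moment estimators [10].

## VI. Linear Programming Algorithm for a Fixed Purity Level

Theorems 1 and 3 concern the global solution of the nonconvex problem (1). When the pixel purity $\|\mathbf s[n]\|$ is bounded below by any positive constant, the algorithm in Table I attains the same error bound. We do not claim that its output is an MVES.

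Let $\mathbf U$ be an orthonormal basis of the span of the pixels, and put $\tilde{\mathbf x}[n]=\mathbf U^T\mathbf x[n]$ and $\tilde{\mathbf R}=\frac1L\sum_n\tilde{\mathbf x}[n]\tilde{\mathbf x}[n]^T$. Define

$$\mathrm{LP}(\mathbf g):\qquad\max_{\mathbf f}\ \mathbf f^T\mathbf g\quad\text{s.t.}\quad\mathbf f^T\tilde{\mathbf x}[n]\ge0\ \ \forall n,\qquad\sum_n\mathbf f^T\tilde{\mathbf x}[n]=L/N.$$

**TABLE I. Unmixing by Linear Programs**

| Step | Operation |
|---|---|
| 1 | Solve $\mathrm{LP}(\tilde{\mathbf x}[n]+\tilde{\mathbf x}[n'])$ for all $n<n'$. |
| 2 | Sort the solutions $\mathbf f$ by decreasing score $\mathbf f^T\tilde{\mathbf R}\mathbf f$. |
| 3 | In that order, compute a solution $\mathbf f'$ of $\mathrm{LP}(\tilde{\mathbf R}\mathbf f)$. Keep it if $\mathbf f'^T\tilde{\mathbf R}\mathbf f''\le\frac12\mathbf f'^T\tilde{\mathbf R}\mathbf f'$ for every $\mathbf f''$ already kept. Stop when $N$ vectors are kept. |
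| 4 | Rescale the kept vectors so that $\sum_j\mathbf f_j^T\tilde{\mathbf x}[n]=1$ for all $n$. Output $\hat{\mathbf A}=\mathbf U[\mathbf f_1,\dots,\mathbf f_N]^{-T}$. |

The algorithm solves at most $L^2$ LPs, each with $N$ variables and $L+1$ constraints.

*Theorem 5. (Recovery by LPs):* Fix $\rho_0>0$. Let the $\mathbf s[n]$ be i.i.d. and exchangeable, with $\|\mathbf s[n]\|\ge\rho_0$. Suppose (2) holds with $q=1$, $\mu\le\rho_0^2/32$, $K\ge CN\log N$ and $\eta\le1/(CN)$. With high probability, Table I returns an enclosing simplex with $\Phi_{\max}\le C\eta$ and $\Psi\le C\eta$.

*Proof:* Work on $\mathcal E$, choosing $\delta\le\rho_0^2/32$ in (7). In abundance coordinates, each LP maximizes some $\mathbf y^T\mathbf v$ over $\mathbf y\in\mathcal D$ with $\mathbf r^T\mathbf y=1$, where $\mathbf r=\frac NL\sum_n\mathbf s[n]$.

Let $\mathbf R=\frac1L\sum_n\mathbf s[n]\mathbf s[n]^T$. Then $\mathbb E\mathbf R=a\mathbf I+b\mathbf 1\mathbf 1^T$, with $a\ge\rho_0^2/(2N)$, $0\le b\le2/N^2$ and $\|\mathbb E\mathbf R\|=1/N$. Let $\epsilon$ be a small constant. Since $L\ge CN\log N$, the scalar and matrix Bernstein inequalities [19] give, except with probability $N^{-2}$,

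$$\|\mathbf r-\mathbf 1\|_\infty\le\epsilon,\qquad\|\mathbf R-\mathbb E\mathbf R\|\le\epsilon a. \tag{18}$$

*Step 1: Feasible points are bounded.* Let $\mathbf z\in\mathcal K_j$ and $u=\mathbf 1^T\mathbf z$. Apply (4) with $\mathbf g=\operatorname{sign}(\mathbf z)$, and use (6) and $\|\boldsymbol\xi\|_1\le2/\rho_0$. This gives

$$\|\mathbf z\|_1\le Cd\,\|\mathbf z\|_\xi\le Cu\,\mathbb E\|\boldsymbol\xi\|_1\le Cu. \tag{19}$$

For a feasible $\mathbf y$, apply (10) and (19) at its largest entry $y_j$. We get $1=\mathbf r^T\mathbf y\ge(y_j+u)/2$. Hence $\max_ly_l\le2$ and $\|\mathbf y\|_1\le C$. For every $j$, the vector $\mathbf y_{-j}$ is therefore within $\ell_1$ distance $4\eta$ of the vector $\mathbf z\in\mathcal K_j$ in (10).

*Step 2: Objectives that select a facet.* Say that $\mathbf v$ *selects* $j$ if $\|\mathbf v\|_\infty\le2$ and

$$\mathbf z^T\mathbf v_{-j}\le(v_j-\rho_0^2/4)\,\mathbf 1^T\mathbf z\qquad\text{for all }\mathbf z\in\mathcal K_j.$$

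Compare a maximizer $\mathbf y$ for such a $\mathbf v$ with the feasible point $\mathbf e_j/r_j$. The $j$th entry of $\mathbf v-v_j\mathbf r/r_j$ vanishes, so (18) and (19) give

$$0\le\mathbf y^T(\mathbf v-v_j\mathbf r/r_j)\le-\tfrac14\rho_0^2u+C\epsilon u+C\eta.$$

For small $\epsilon$ we get $u\le C\eta$, and hence

$$\|\mathbf y-\mathbf e_j/r_j\|_1\le C\eta. \tag{20}$$

*Step 3: Every facet is selected by a pair.* The largest abundance of a pixel is at least $\rho_0^2$. Break ties at random. Except with probability $N^{-2}$, each $j$ is the largest component of at least eight pixels, which we split into four pairs.

A pixel has at most $2/\rho_0^2$ entries above $\rho_0^2/2$. By exchangeability, the two pixels of a pair share such an index other than $j$ with probability at most $C/N$. So, except with probability $C/N^3$, each $j$ has a pair that shares none.

The sum $\mathbf v$ of this pair has $\|\mathbf v\|\le2$ and $0\le v_l\le v_j-\rho_0^2/2$ for $l\ne j$. By (7),

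$$\mathbf z^T\mathbf v_{-j}\le(v_j-\rho_0^2/2+4\mu+4\delta)\,u,$$

so $\mathbf v$ selects $j$. The first step of Table I thus produces a candidate satisfying (20) for each $j$.

*Step 4: The right candidates come first.* For feasible $\mathbf y$, (18) and $\|\mathbf y\|_1\le C$ give $\|\mathbf R\mathbf y/a-\mathbf y\|\le C\epsilon$. Its score divided by $a$ is therefore $\|\mathbf y\|^2+O(\epsilon)$.

Consider any candidate whose score is at least the smallest score of the $N$ candidates just found. It has $\|\mathbf y\|\ge1-C(\epsilon+\eta)$ and $|\mathbf 1^T\mathbf y-1|\le C\epsilon$. By (11) and (12), it lies within $C(\epsilon+\eta)$ of its axis $\mathbf e_j$. Then (19) shows that $\mathbf R\mathbf y/a$ selects $j$, so the refined vector satisfies (20).

Consequently, the test in Table I keeps exactly one refined vector for each axis before any other candidate is reached. The matrix of kept rows differs from $\operatorname{diag}(1/r_j)$ by entries of total modulus at most $CN\eta$. The final scale factors are thus positive, and the output encloses the data. Now (20) bounds $\Phi_{\max}$, and $\Psi$ is bounded as in the proof of Theorem 1. ■

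The simulations of [1] use Dirichlet abundances with $\alpha=1/N$, restricted to the purity range $\rho-0.1\le\|\mathbf s\|\le\rho$.

*Corollary 2. (Purity-Limited Data):* Fix $\rho\in(0.1,1]$. Let the $\mathbf s[n]$ be i.i.d. Dirichlet with $\alpha=1/N$, conditioned on $\rho-0.1\le\|\mathbf s\|\le\rho$, and let $L\ge CN\log N$. With high probability, every MVES satisfies

$$\Big(\frac{cN}{L}\Big)^N\le\Phi\le\Phi_{\max}\le\Big(\frac{CN\log N}{L}\Big)^N,\qquad\Psi\le\Big(\frac{CN\log N}{L}\Big)^N.$$

The output of Table I satisfies the same upper bounds.

*Proof:* Before conditioning, the ranked entries of $\mathbf w$ converge to the Poisson–Dirichlet law with parameter $1$ [20], and $\|\mathbf w\|$ converges with them. That law arises from stick-breaking with uniform fractions, so its Euclidean norm falls in any subinterval of $(0,1)$ with positive probability.

By Lemma 5(c), with probability at least $c$ the vector $\mathbf w$ has norm in $[\rho-0.08,\rho-0.02]$ and has the contrast required in Theorem 5 for $\rho_0=\rho-0.1$. This event is independent of $s_1$. Together with $s_1\le1/N$, it puts $\|\mathbf s\|$ in the purity range. By Lemma 5(a), the purity range has probability at least $c$, and (2) holds for the conditioned law with $\eta=(C'N\log N/L)^N\le2^{-N}$. Theorems 1 and 5 give the upper bounds.

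Before conditioning, $s_1$ is Beta$(1/N,1-1/N)$, so $\Pr(s_1\le t)\le2t^{1/N}$. The conditioned law therefore has $Q(v)\ge(cv)^N$, and the lower bound follows from the left side of (14). ■

## VII. Conclusion

For noise-free exchangeable scenes with contrast and sufficiently many endmembers, we have bounded the error of Craig's criterion above and below by low quantiles of a single abundance. For symmetric Dirichlet abundances with $1/N\le\alpha\le\alpha_0<2$, the criterion uses the minimax number of pixels up to a constant factor, or up to a logarithmic factor when $\alpha<(\log N)^2/N$. For large $N$, this proves the accuracy observed in [1] on that paper's own data model, at every fixed purity level above $0.1$, and shows that LPs can attain it.

Our constants are not explicit, so the upper bounds do not certify the small values of $N$ simulated in [1]. Explicit constants, sensor noise, and an efficient algorithm for near-linear $L$ when the purity tends to zero remain open.

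## References

[1] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, vol. 57, no. 11, 2009.

[2] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, 1994.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[5] N. Gillis and R. Luce, "Checking the sufficiently scattered condition using a global non-convex optimization software," arXiv:2402.06019, 2024.

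[6] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[7] A. Najafi, S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj, and H. R. Rabiee, "On statistical learning of simplices: Unmixing problem revisited," *Ann. Statist.*, vol. 49, no. 3, 2021.

[8] S. A. H. Saberi, A. Najafi, A. Motahari, and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[9] J. Li, Y. Guo, and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[10] A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu, "A spectral algorithm for latent Dirichlet allocation," in *Proc. NIPS*, 2012.

[11] R. L. Smith, "Nonregular regression," *Biometrika*, vol. 81, no. 1, 1994.

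[12] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[13] S. Kwapień and C. Schütt, "Some combinatorial and probabilistic inequalities and their application to Banach space theory," *Studia Math.*, vol. 82, 1985.

[14] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, 1986.

[15] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[17] J. Hájek, "Limiting distributions in simple random sampling from a finite population," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 5, 1960.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

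[20] J. F. C. Kingman, "Random discrete distributions," *J. Roy. Statist. Soc. Ser. B*, vol. 37, 1975.
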